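\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amsthm,amssymb,tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PDHG}{\texttt{PDHG}}
\allowdisplaybreaks

\begin{document}
\title{Exact Convergence Rates of the PDHG Algorithm\\ on Semialgebraic Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized \texttt{Lasso}, total-variation models and conic programs are routinely solved by the \textit{primal-dual hybrid gradient} (\PDHG) algorithm. Its general theory gives upper bounds, which leave open how fast a given run actually converges. We answer this question for finite-dimensional convex problems that have semialgebraic data and a saddle point, under the usual step-size condition $\tau\sigma\|F\|^2<1$. Every run either converges linearly, or has error of exact order $k^{-p}$ and step length of exact order $k^{-p-1}$. The exponent $p$ lies in a finite set of positive rational numbers that does not depend on the step sizes. For fixed step sizes, at most $2d$ rates occur at one saddle point, where $d$ is the total dimension and linear convergence counts as one rate. The scaling limits of a sublinear run solve a homogeneous version of the low-resolution differential equation. When one component of the saddle function is strongly convex, we prove an analogue of Thom's gradient conjecture: on every sublinear run, $k^p(z_k-z^\star)$ tends to a nonzero vector $v$, and $k^{p+1}(z_k-z_{k+1})$ tends to $pv$. Without strong convexity, a sublinear run can spiral forever. The dichotomy of rates holds for every semialgebraic averaged map with a fixed point.
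\end{abstract}

\section{Introduction}
\label{sec:intro}

Many estimators in statistics and imaging balance a data term against a norm of a linear image of the unknown. The standard example is the generalized \texttt{Lasso}~\citep{tibshirani},
\[
\min_{x\in\R^{d_1}}\ \frac12\|Ax-b\|^2+\lambda\|Fx\|_1 .
\]
Replacing the $\ell_1$ norm by a sum of Euclidean norms or by the nuclear norm gives isotropic total variation~\citep{rof}, group sparsity and low-rank models. These problems, like linear, second-order cone and semidefinite programs, have the form $\min_x f(x)+g(Fx)$ with $f$ and $g$ convex and \textit{semialgebraic}. This means that their epigraphs are finite unions of sets given by finitely many polynomial equations and inequalities. With the conjugate function $g^\star$, the problem becomes
\begin{equation}
\label{eqn:saddle}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\ \Phi(x,y):=f(x)+y\cdot Fx-g^\star(y).
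\end{equation}
The \textit{primal-dual hybrid gradient} (\PDHG) algorithm of~\citet{cp} for~\eqref{eqn:saddle} is
\begin{equation}
\label{eqn:pdhg}
\left\{\begin{aligned}
x_{k+1}&=\prox_{\tau f}\big(x_k-\tau F^\top y_k\big),\\
y_{k+1}&=\prox_{\sigma g^\star}\big(y_k+\sigma F(2x_{k+1}-x_k)\big).
\end{aligned}\right.
\end{equation}
We write $z=(x,y)$ and $d=d_1+d_2$. All our results on \PDHG{} use the following assumption.

\begin{assumption}
\label{ass}
The functions $f$ and $g$ are proper, closed, convex and semialgebraic, problem~\eqref{eqn:saddle} has a saddle point, and the step sizes $\tau,\sigma>0$ satisfy $\tau\sigma\|F\|^2<1$.
\end{assumption}

Every run then converges to some saddle point $z^\star$. As \citet{heyuan} observed, \eqref{eqn:pdhg} is the proximal point iteration $P(z_k-z_{k+1})\in Mz_{k+1}$, where
\begin{equation}
\label{eqn:PM}
P=\begin{pmatrix}\tau^{-1}I&-F^\top\\-F&\sigma^{-1}I\end{pmatrix},
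\qquad
Mz=\begin{pmatrix}\partial f(x)+F^\top y\\ \partial g^\star(y)-Fx\end{pmatrix}.
\end{equation}
\citet{lishi} read it as the implicit Euler scheme of the high-resolution system $P\dot Z\in-MZ$. The off-diagonal blocks of $P$ are their $x$-correction and $y$-correction. Deleting these blocks leaves a diagonal matrix $P_0$ and the low-resolution system $P_0\dot Z\in-MZ$, whose trajectories can be periodic. They identify the numerical error $\mathbf{NE}_k=\frac12(z_{k+1}-z_k)\cdot P(z_{k+1}-z_k)$ as the source of the convergence rate, prove that it decreases and is $O(1/k)$, and ask about other norms and rates.

Several refinements are known. The step length is always $o(k^{-1/2})$~\citep{davisyin}. Convergence is locally linear under regularity conditions~\citep{lfp,jiang}. If the residual is bounded below by a multiple of the $\alpha$-th power of the distance to the solution set, with $\alpha>1$, then the error is $O(k^{-1/(2\alpha-2)})$~\citep{blt}; see \citet{liulourenco} for more general error bounds. Lower bounds mostly concern specially constructed instances. These may change with the iteration count, as in~\citet{chen} for \texttt{ADMM}. The closest result we know is due to \citet{jiang}, who finds the sharp sublinear rates of \PDHG{} on one $3\times3$ semidefinite program. Two questions remain.

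\begin{tcolorbox}
\begin{itemize}
\item Does every run of \PDHG{} on a fixed problem have an exact rate, and which rates are possible?
\item When convergence is slow, which differential equation governs it, and do the iterates arrive from a definite direction?
\end{itemize}
\end{tcolorbox}

For gradient flows of analytic functions, the last question is Thom's gradient conjecture. \citet{kmp} proved it using a finite set of rational characteristic exponents, and \citet{choihung} classified the rates and limiting directions. These works are the model for our statements. Their proofs, like the upper bounds of \citet{attouchbolte} for proximal minimization, start from a potential whose gradient drives the motion. The operator $M$ has no potential, because it contains a rotation, and it is set-valued. Convexity alone does not force a limiting direction even for gradient flows~\citep{dhl}.

\subsection{Rescaling at the limit point: a hierarchy of homogeneous systems}

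Keep the step sizes fixed and magnify a neighborhood of $z^\star$. Motion at speed $r^a$ and distance $r$ is described by the operator $r^{-a}M(z^\star+r\,\cdot)$. For rational $a>1$, this operator has a limit $M_a$ as $r\downarrow0$, which is monotone and homogeneous of degree $a$. Only finitely many degrees produce motion, and the domain of each limit is, up to closure, the zero set of the preceding one. We obtain a finite chain of convex cones, ordered from fast to slow.

Periodic motion can occur only in degree one, where the numerical error damps it. In higher degrees a rotation would have different angular speeds on different spheres, and monotonicity then forces it to lose energy. Each cone therefore attracts the faster motion around it. A run cannot keep switching between levels, and the level at which it settles determines its rate.

\subsection{Overview of contributions}

Under Assumption~\ref{ass} we prove the following. The notation $\asymp$ means upper and lower bounds for all large $k$, with positive constants that may depend on the run.

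\begin{itemize}
\item[(1)] There is a finite set $\mathcal P$ of positive rational numbers, depending only on $(f,g,F)$, such that every run either converges linearly or satisfies
\[
\|z_k-z^\star\|\asymp k^{-p},\qquad \|z_{k+1}-z_k\|\asymp k^{-p-1}
\]
for some $p\in\mathcal P$ (Theorems~\ref{thm:pdhg} and~\ref{thm:step}). For fixed step sizes, the runs converging to one saddle point have at most $2d$ rates, with linear convergence counted as one, and $2d$ is attained. If the saddle point is unique, we also identify the slowest rate.

\item[(2)] Every scaling limit of a sublinear run solves the low-resolution system $P_0\dot U\in-M_aU$, where $a=1+1/p$ (Theorem~\ref{thm:scaling}). The two corrections disappear from the limit, and $\mathbf{NE}_k\asymp k^{-2p-2}$.

\item[(3)] If $f$ or $g^\star$ is strongly convex, every sublinear run has a vector $v\ne0$ such that
\[
z_k=z^\star+k^{-p}\big(v+o(1)\big),\qquad z_k-z_{k+1}=p\,k^{-p-1}\big(v+o(1)\big)
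\]
(Theorem~\ref{thm:strong}). Thus both the secants and the tangents converge. Without strong convexity this fails already for $d=3$ (Theorem~\ref{thm:spiral}).
\end{itemize}

The dichotomy and the bound $2d$ are proved for all semialgebraic averaged maps with a fixed point. They therefore also cover the proximal point, Douglas--Rachford and forward--backward iterations with semialgebraic data, whenever these are averaged and have a fixed point.

\section{Preliminaries}
\label{sec:prelim}

We write $u\cdot w$ and $\|u\|$ for the Euclidean product and norm. The symbols $\langle u,w\rangle$ and $|u|$ denote a second inner product on $\R^d$ and its norm, which are used in all statements about a general map $T$. The positive constants $C$ and $c$ may change from line to line.

\begin{defn}
A map $T=I-G$ on $\R^d$ is \textit{averaged} if, for some $\kappa>0$ and all $z,z'$,
\begin{equation}
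\label{eqn:averaged}
|Tz-Tz'|^2\le|z-z'|^2-\kappa|Gz-Gz'|^2 .
\end{equation}
An orbit $z_k=T^kz_0$ with limit $z^\star$ \textit{converges linearly} if there is $q<1$ with $|z_{k+1}-z^\star|\le q|z_k-z^\star|$ for all large $k$. This includes finite termination. Other convergent orbits are called \textit{sublinear}.
\end{defn}

Put $D(z,z')=\langle Gz-Gz',z-z'\rangle$. Expanding $|Tz-Tz'|^2$ gives
\begin{equation}
\label{eqn:D}
\tfrac12|Gz-Gz'|^2\le D(z,z')\le\tfrac12(1+\kappa^{-1})\big(|z-z'|^2-|Tz-Tz'|^2\big).
\end{equation}
In particular, $G$ is Lipschitz and maximal monotone. If $T$ has a fixed point, every orbit converges to one. The step length $|Gz_k|$ and the distance from $z_k$ to any fixed point are nonincreasing~\citep{bc}.

For \PDHG{} we take $\langle u,w\rangle=u\cdot Pw$ and $T=(I+P^{-1}M)^{-1}$. Under Assumption~\ref{ass}, this map is semialgebraic and satisfies~\eqref{eqn:averaged} with $\kappa=1$. Its fixed points are the saddle points. The Lyapunov function of~\citet{lishi} is $\mathcal E(k)=\frac12|z_k-z^\star|^2$, and $\mathbf{NE}_k=\frac12|Gz_k|^2$.

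\begin{theorem}[See Section 4 of~\citealp{vddm}]
\label{thm:sa}
Semialgebraic sets and functions have the following properties.
\begin{itemize}
\item[(S1)] They are closed under first-order definitions, such as limits and infima. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] In a semialgebraic family of subsets of $\R$, the number of connected components is bounded. In a semialgebraic family of functions of one variable, a bounded number of points divides each domain into open intervals on which the function is continuous and monotone.
\item[(S3)] For a semialgebraic family of functions $h_\lambda:(0,1)\to\R$, there is a finite set $E\subset\mathbb Q$ such that each $h_\lambda$ either vanishes near $0$ or satisfies $h_\lambda(r)\sim c_\lambda r^{a}$ as $r\downarrow0$, with $c_\lambda\ne0$ and $a\in E$.
\end{itemize}
\end{theorem}

The next statement is the semialgebraic case of Theorem 14 in~\citet{bdls}.

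\begin{theorem}[\L ojasiewicz inequality]
\label{thm:loj}
Let $\varphi$ be proper, closed, convex and semialgebraic, and let $W=\varphi-\frac p2|\cdot|^2$. Given a bounded set and a number $W_\infty$, there are $\theta\in[\frac12,1)$ and $C$ such that $|W(v)-W_\infty|^\theta\le C|b|$ whenever $v$ lies in that set, $W(v)$ is sufficiently close to $W_\infty$, and $b\in\partial\varphi(v)-pv$.
\end{theorem}

\begin{theorem}[See Chapters II and III of~\citealp{brezis}]
\label{thm:brezis}
The firmly nonexpansive maps on $\R^d$ are exactly the resolvents $(I+A)^{-1}$ of maximal monotone operators. Such an operator $A$ has a closed graph, and $\overline{\dom A}$ and $\zer A=A^{-1}(0)$ are closed and convex. It generates a continuous semigroup $S(t)$ of nonexpansive maps on $\overline{\dom A}$, whose stationary points are the zeros of $A$. If $b\in Aw$, then $U(t)=S(t)w$ is $|b|$-Lipschitz, $-\dot U\in AU$ almost everywhere, and $\dist(0,AU(t))\le|b|$ for all $t$. If $A$ is also cyclically monotone, then $A=\partial\varphi$ for a proper closed convex function $\varphi$.
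\end{theorem}

From now on, $T$ is a semialgebraic averaged map with a fixed point $z^\star$. In statements about a general $T$, we translate $z^\star$ to the origin.

\section{Perspective from the homogeneous limit systems}
\label{sec:ode}

In this section we construct the limit operators and identify them for \PDHG. We then show that their trajectories converge and that they approximate the rescaled iterates.

\subsection{Derivation of the limit operators}

For a rational number $a\ge1$, put $G_r(u)=r^{-a}G(ru)$.

\begin{lemma}
\label{lem:limit}
There is a semialgebraic maximal monotone operator $A_a$ with $0\in A_a0$ and $A_a(\lambda u)=\lambda^aA_au$ for $\lambda>0$. For each $R$ there is $c>0$ such that the following hold for all small $r$.
\begin{itemize}
\item[(i)] If $b\in A_aw$ and $|w|+|b|\le R$, there is $u$ with $|u-w|=|G_ru-b|\le r^c$.
\item[(ii)] If $|u|+|G_ru|\le R$, there are $w$ and $b\in A_aw$ with $|u-w|=|G_ru-b|\le r^c$.
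\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The maps $J_r=(I+G_r)^{-1}$ are firmly nonexpansive and fix $0$. For each $u$, the curve $r\mapsto J_ru$ is bounded and semialgebraic, so it has a limit $Ju$. The map $J$ is firmly nonexpansive and semialgebraic, and we define $A_a$ by $J=(I+A_a)^{-1}$. By equicontinuity, $\sup_{|u|\le R}|J_ru-Ju|\to0$. By (S3), this supremum is at most $r^c$ for small $r$. For (i), take $u=J_r(w+b)$. For (ii), take $w=J(u+G_ru)$ and $b=u+G_ru-w$. Thus $\gra A_a$ is the limit of $\gra G_r$, and homogeneity follows from $G_r(\lambda u)=\lambda^aG_{\lambda r}(u)$.
\end{proof}

\begin{lemma}
\label{lem:cones}
There are rational numbers $1=a_0<\dots<a_\ell$, depending on $T$ but not on the choice of $z^\star$, and a function $\ord:\R^d\to\{a_0,\dots,a_\ell,\infty\}$ such that, for every rational $a\ge1$,
\begin{equation}
\label{eqn:ord}
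\overline{\dom A_a}=\{v:\ord v\ge a\},\qquad \zer A_a=\{v:\ord v>a\}.
\end{equation}
If $\ord v=\infty$, then $\dist(rv,\Fix T)=o(r)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cones}]
Apply (S3) to the functions
\[
r\longmapsto\min_{|u-v|\le\delta}|G(z^\star+ru)|,
\]
with parameters $z^\star\in\Fix T$, $v\in\R^d$ and $\delta>0$. Denote the exponent by $\ord(v,\delta)$, with value $\infty$ if the function vanishes near $0$. There are finitely many values, and they are at least $1$ because $G$ is Lipschitz. Let $a_0,\dots,a_\ell$ list the finite values together with $1$, and put $\ord v=\min_{\delta>0}\ord(v,\delta)$.

If $v\in\overline{\dom A_a}$, Lemma~\ref{lem:limit}(i) shows that the minimum above is $O(r^a)$ for every $\delta$. If $v\in\zer A_a$, it is $o(r^a)$. Conversely, if it is $O(r^a)$, Lemma~\ref{lem:limit}(ii) shows that a cluster point of the minimizers lies in $\dom A_a$. If it is $o(r^a)$, this point lies in $\zer A_a$. Letting $\delta\downarrow0$ proves~\eqref{eqn:ord}. The last assertion follows from the definition.
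\end{proof}

Put $a_{\ell+1}=\infty$ and $C_i=\{v:\ord v\ge a_i\}$. We have obtained closed convex cones with
\[
\R^d=C_0\supset C_1\supset\dots\supset C_{\ell+1},\qquad
\overline{\dom A_{a_i}}=C_i,\qquad \zer A_{a_i}=C_{i+1}.
\]
Some of these cones may coincide.

\subsection{The limit systems of PDHG have low resolution}

\begin{lemma}
\label{lem:low}
Under Assumption~\ref{ass}, let $a>1$ be rational. The graphs of $r^{-a}M(z^\star+r\,\cdot)$ converge to the graph of $M_a:=PA_a$. In particular, $M_a$ does not depend on the step sizes. Every locally Lipschitz solution of $\dot U\in-A_aU$ satisfies $P_0\dot U\in-M_aU$ almost everywhere.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
We have $b=G_ru$ if and only if $Pb\in r^{-a}M\big(z^\star+r(u-r^{a-1}b)\big)$. Since $r^{a-1}\to0$, the first assertion follows from Lemma~\ref{lem:limit}.

If $(\xi,\zeta)\in M(x,y)$ and $(\xi',\zeta')\in M(x',y')$, monotonicity of $\partial g^\star$ and $\partial f$ gives
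\[
-(\zeta-\zeta')\cdot(y-y')\le(y-y')\cdot F(x-x')\le(\xi-\xi')\cdot(x-x').
\]
Apply this to approximations of two points $w,w'\in\dom M_a$. The outer terms are $O(r^{a+1})$. Dividing by $r^2$, we get $(w-w')\cdot(P-P_0)(w-w')=0$. Since $0\in\dom M_a$, polarization shows that $P-P_0$ maps the span $\Lambda$ of $\dom M_a$ into its Euclidean orthogonal complement $\Lambda^\perp$. Maximal monotonicity gives $M_aw+\Lambda^\perp=M_aw$. As $\dot U\in\Lambda$, we may replace $P$ by $P_0$ in $P\dot U\in-M_aU$.
\end{proof}

\subsection{Convergence of the limit systems}

For $a>1$, let $S(t)$ be the semigroup of $A_a$. For $a=1$, the maps $G_r$ are uniformly Lipschitz and converge locally uniformly to $A_1$. In this case $I-A_1$ satisfies~\eqref{eqn:averaged}. We then put $S(t)=(I-A_1)^t$ and restrict $t$ to the nonnegative integers.

\begin{lemma}
\label{lem:decay}
If $w\in\overline{\dom A_a}\setminus\zer A_a$ and $t>0$, then $|S(t)w|<|w|$. Every trajectory converges to a zero of $A_a$, and $\dist(S(t)w,\zer A_a)\to0$ uniformly for $w$ in bounded subsets of $\overline{\dom A_a}$.
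\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
For $a=1$, the first assertion follows from~\eqref{eqn:averaged}. Let $a>1$. For $b\in A_av$, monotonicity gives
\[
\tfrac12|S(t)w-v|^2-\tfrac12|w-v|^2\le\int_0^t\langle b,v-S(s)w\rangle\,ds,
\]
first for $w\in\dom A_a$ and then, by continuity, on its closure. Suppose that $|S(t)w|=|w|$. Replacing $(v,b)$ by $(\lambda v,\lambda^ab)$, we obtain
\[
-\lambda\langle S(t)w-w,v\rangle\le O(\lambda^a)\qquad(\lambda\downarrow0).
\]
Hence $\langle S(t)w-w,v\rangle\ge0$ for every $v\in\dom A_a$. Letting $v\to w$ and using the equality of the norms gives $S(t)w=w$. The norm is nonincreasing along trajectories, so the same argument applies at all earlier times. Thus $w$ is stationary, which proves the first assertion.

A cluster point of any trajectory has an orbit of constant norm, so it is a zero. The distance to this zero is nonincreasing, and the trajectory converges to it. Finally, $\dist(S(t)w,\zer A_a)$ is continuous in $w$ and nonincreasing in $t$, so Dini's theorem gives the uniformity.
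\end{proof}

Put $h=r^{a-1}$, and let $U_r(t;u)$ be the piecewise linear curve with $U_r(jh;u)=T^j(ru)/r$. The next lemma is a version of the semigroup approximation theorem of~\citet{brezispazy}, with a power bound on the error.

\begin{lemma}
\label{lem:track}
Fix $R$ and $t_1$. As $r\downarrow0$,
\begin{equation}
\label{eqn:track}
|U_r(t;u)-S(t)w|\le|u-w|+o(1)
\end{equation}
uniformly for $0\le t\le t_1$, $u\in\R^d$ and $w\in\overline{\dom A_a}$ with $|w|\le R$. If $a>1$ and we restrict $w$ by $|w|+\dist(0,A_aw)\le R$, the term $o(1)$ can be replaced by $r^c$ for some $c>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
For $a=1$, use the locally uniform convergence of $G_r$. Let $a>1$, and first suppose that $b\in A_aw$ with $|w|+|b|\le R$. Since $U_r(t;\cdot)$ is nonexpansive, it suffices to treat the point $u$ given by Lemma~\ref{lem:limit}(i). The points $u_j=U_r(jh;u)$ satisfy $u_{j+1}=u_j-hG_ru_j$. Both $|u_j|$ and $|G_ru_j|$ are nonincreasing, hence at most $R+1$.

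Let $U(t)=S(t)w$. For almost every $t\in[jh,(j+1)h]$, Lemma~\ref{lem:limit}(i) gives $u'$ with $|u'-U(t)|=|G_ru'+\dot U(t)|\le r^c$. Since $\langle G_ru_j-G_ru',u_j-u'\rangle\ge0$ and $|U_r(t;u)-u_j|\le(R+1)h$,
\[
\frac{d}{dt}\,\frac12|U_r-U|^2=-\langle G_ru_j+\dot U,\,U_r-U\rangle\le C(r^c+h).
\]
Integration proves the power bound, with a smaller $c$. For~\eqref{eqn:track}, cover the compact set of admissible $w$ by finitely many arbitrarily small balls centered in $\dom A_a$, and use nonexpansiveness.
\end{proof}

\section{Exact convergence rates of PDHG}
\label{sec:rates}

We now pass from the limit systems to the iterates. The first step shows that an orbit which comes close to a slower cone stays close to it.

\begin{lemma}
\label{lem:trap}
Let $0\le i\le\ell$ and $0<\delta\le\frac1{10}$. There is $\bar r>0$ with the following property. Suppose that an orbit satisfies
\[
0<|z_0|\le\bar r,\qquad \dist(z_0,C_{i+1})\le\delta|z_0|,\qquad \dist(z_k,C_i)\le\tfrac\delta8|z_k|\quad\text{for all }k.
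\]
Then $z_k\ne0$ and $\dist(z_k,C_{i+1})\le3\delta|z_k|$ for all $k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Take $a=a_i$. By Lemma~\ref{lem:decay}, there is an integer $t_1\ge1$ such that $\dist(S(t)w,C_{i+1})\le\delta/8$ whenever $t\ge t_1$, $w\in C_i$ and $|w|\le1$. Choose $\bar r\le1$ so that, for $r\le\bar r$, the term $o(1)$ in~\eqref{eqn:track} is at most $\delta/8$ on $[0,t_1+1]$.

Put $r=|z_0|$ and $n=\lceil t_1/h\rceil$. Let $w$ and $v$ be the projections of $z_0/r$ onto $C_i$ and $C_{i+1}$. Then $|w|\le1$ and $|w-v|\le\delta$. Since $v$ is stationary, for $0\le j\le n$ we have
\[
|z_j/r-S(jh)w|\le\delta/4,\qquad |S(jh)w-v|\le\delta .
\]
It follows that $|z_j|\ge(1-\frac94\delta)r\ge r/2$ and $\dist(z_j,C_{i+1})\le\frac54\delta r\le3\delta|z_j|$. Moreover, $\dist(z_n,C_{i+1})\le\frac38\delta r\le\delta|z_n|$. We can therefore repeat the argument from $z_n$.
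\end{proof}

\begin{theorem}
\label{thm:rate}
Let an orbit of $T$ converge to $0$ without reaching it, and let $\Omega$ be the set of cluster points of $z_k/|z_k|$. There is an index $i\le\ell$, called the \textit{level} of the orbit, such that
\begin{equation}
\label{eqn:level}
\Omega\subset C_i,\qquad \langle w,v\rangle\le0\quad\text{for all }w\in\Omega,\ v\in C_{i+1}.
\end{equation}
If $i=0$, the orbit converges linearly. If $i\ge1$, then $|z_k|\asymp k^{-p}$ with $p=1/(a_i-1)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $r_k=|z_k|$. For any fixed point $z'$, we have $|z'|=\lim_j|z_j-z'|\le|z_k-z'|$, and so $r_k\le2\dist(z_k,\Fix T)$. By the last assertion of Lemma~\ref{lem:cones}, $\Omega$ does not meet $C_{\ell+1}$. Let $i\le\ell$ be the largest index with $\Omega\subset C_i$, and put $a=a_i$.

If $\Omega$ met $C_{i+1}$, then for every small $\delta$ Lemma~\ref{lem:trap} would apply to a tail of the orbit. This would give $\Omega\subset C_{i+1}$, contrary to the choice of $i$. Hence $\Omega\cap C_{i+1}=\emptyset$.

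Let $w\in\Omega$. By~\eqref{eqn:track} with $r=r_k$, the direction of $S(t)w$ belongs to $\Omega$ whenever $S(t)w\ne0$. The limit of $S(t)w$ lies in $C_{i+1}$, so it must be $0$. For $v\in C_{i+1}$ and $\lambda>0$, the point $\lambda v$ is stationary, and therefore $|\lambda v|\le|w-\lambda v|$. Letting $\lambda\to\infty$ proves~\eqref{eqn:level}.

If $i=0$, Lemmas~\ref{lem:decay} and~\ref{lem:track} give $\limsup r_{k+1}/r_k\le\max_{w\in\Omega}|S(1)w|<1$.

Let $i\ge1$. Choose $t_0>0$ such that $|S(t)w|\ge2/3$ for $w\in\Omega$ and $t\le t_0$. By Lemma~\ref{lem:decay} and compactness, there is $q<1$ with $\max_{w\in\Omega}|S(t_0)w|<q$. Starting from a large $k_0$, define
\begin{equation}
\label{eqn:blocks}
k_{j+1}=k_j+\big\lceil t_0\,r_{k_j}^{1-a}\big\rceil .
\end{equation}
Lemma~\ref{lem:track} gives $r_{k_j}/2\le r_{k_{j+1}}\le q\,r_{k_j}$. Consequently,
\[
r_{k_{j+1}}^{1-a}-r_{k_j}^{1-a}\asymp r_{k_j}^{1-a}\asymp k_{j+1}-k_j .
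\]
Summing yields $r_{k_j}^{1-a}\asymp k_j$. Since $r_k$ changes by a factor of at most two on each block, $r_k^{1-a}\asymp k$.
\end{proof}

Relation~\eqref{eqn:level} says that orbits with different rates arrive at right or obtuse angles to each other. It plays the role of the orthogonality of eigenvectors, and it limits the number of rates.

\begin{theorem}
\label{thm:count}
Count linear convergence as one rate.
\begin{itemize}
\item[(a)] The orbits of $T$ converging to a given fixed point have at most $2d$ different rates.
\item[(b)] Suppose that $0$ is the only fixed point. There is a least $\alpha\ge1$ such that $|Gz|\ge c|z|^\alpha$ near $0$, and $\alpha=\max_{|v|=1}\ord v$. If $\alpha=1$, every orbit converges linearly. If $\alpha>1$, every orbit satisfies $|z_k|=O(k^{-1/(\alpha-1)})$, and this order is exact for a nonempty open set of initial points.
\end{itemize}
\end{theorem}

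\begin{proof}[Proof of Theorem~\ref{thm:count}]
(a) Choose one cluster direction for each level that occurs. By~\eqref{eqn:level}, these vectors have pairwise nonpositive inner products. A terminating orbit can be included in this count as follows. If some nonzero $w$ satisfies $\langle w,v\rangle\le0$ for all $v\in C_1$, use it to represent the linear rate. Such a vector exists whenever $C_1\ne\R^d$. If $C_1=\R^d$, then $Gz=o(|z|)$, and~\eqref{eqn:D} at $z'=rz$ gives $\frac{1+\kappa}2|Gz|^2\le\langle Gz,z\rangle$ as $r\downarrow 0$, which does not exclude termination. We therefore adopt, here and in every count of rates in this paper, the convention that an orbit which reaches its limit is assigned no rate.

There are at most $2d$ nonzero vectors in $\R^d$ with pairwise nonpositive inner products~\citep{rankin}. Indeed, fix one of them and discard it together with its negative multiple, if there is one. The projections of the others onto its orthogonal complement are nonzero and have pairwise nonpositive inner products, so induction applies.

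(b) By (S3), $\min_{|u|=1}|G(ru)|\sim cr^\alpha$ for some rational $\alpha\ge1$. A cluster point of the minimizers is a unit vector in $\dom A_\alpha$, whereas $\zer A_\alpha=\{0\}$. By~\eqref{eqn:ord}, $\alpha=\max_{|v|=1}\ord v$. Thus $\alpha=a_i$ with $C_i\ne\{0\}=C_{i+1}$, and every level is at most $i$. This proves the upper bounds.

Suppose that $i\ge1$. Put $\delta_i=1/10$ and $\delta_{j-1}=\delta_j/24$. For small $\bar r$, take $z_0$ in the nonempty open set
\[
\{z:0<|z|<\bar r,\ \dist(z,C_i)<\delta_1|z|\}.
\]
Successive applications of Lemma~\ref{lem:trap} give $z_k\ne0$ and $\dist(z_k,C_j)\le3\delta_j|z_k|$ for all $k$ and $j=1,\dots,i$. So every cluster direction is within $3/10$ of $C_i$. At a level below $i$, this distance would equal $1$ by~\eqref{eqn:level}. Hence the level is $i$.
\end{proof}

\begin{theorem}
\label{thm:pdhg}
Under Assumption~\ref{ass}, there is a finite set $\mathcal P$ of positive rational numbers, depending only on $(f,g,F)$, such that every run of \PDHG{} either converges linearly or satisfies $\|z_k-z^\star\|\asymp k^{-p}$ for some $p\in\mathcal P$. For fixed step sizes, the nonterminating runs converging to one saddle point have at most $2d$ rates. If the saddle point is unique, the exponent $\alpha$ in Theorem~\ref{thm:count}(b) is the least $\alpha\ge1$ such that
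\begin{equation}
\label{eqn:eb}
\dist(0,Mz)\ge c\|z-z^\star\|^\alpha\quad\text{near }z^\star .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pdhg}]
Call a rational number $a>1$ critical if $\zer M_a\ne\overline{\dom M_a}$ at some saddle point. This notion is independent of the step sizes by Lemma~\ref{lem:low}, and there are finitely many critical numbers by Lemma~\ref{lem:cones}. If a run has level $i\ge1$, then $a_i$ is critical by~\eqref{eqn:level}. So we take $\mathcal P=\{1/(a-1):a\text{ critical}\}$. The count is Theorem~\ref{thm:count}(a).

For the last assertion, note that $Gz\in P^{-1}M(Tz)$. By monotonicity, $|Gz|\le|b|$ for every $b\in P^{-1}Mz$. Thus the error bound for $G$ implies~\eqref{eqn:eb}. Conversely, \eqref{eqn:eb} gives $|Gz|\ge c|Tz-z^\star|^\alpha$, and at least one of $|Tz-z^\star|$ and $|Gz|$ is at least $|z-z^\star|/2$.
\end{proof}

The bound $2d$ is attained, and every positive rational exponent occurs. Take $F=0$, and let $f$ and $g^\star$ be sums over the coordinates of functions $t_+^\beta+t_-^{\beta'}$, using $2d$ distinct rational powers greater than $2$. On the half-axis with power $\beta$, the iteration is $t_k=t_{k+1}+c\,t_{k+1}^{\beta-1}$, which gives $p=1/(\beta-2)$.

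\section{The exact order of the numerical error}
\label{sec:ne}

Theorem~\ref{thm:rate} does not determine the step length. An orbit could follow a slow trajectory while circling rapidly around it, at a radius too small to be seen in the limit. In this section we bound the speed of such motion by studying the circulation of $G$ around triangles.

For triangles $\Delta=(w_1,w_2,w_3)$ and $\Delta'=(w_1',w_2',w_3')$, with indices modulo $3$, put
\[
\Gamma(\Delta,\Delta')=\sum_i\langle Gw_i,w'_{i+1}-w'_{i-1}\rangle,\qquad
\Gamma(\Delta)=\Gamma(\Delta,\Delta),\qquad D(\Delta)=\sum_{i<j}D(w_i,w_j).
\]
We call $\Gamma(\Delta)$ the circulation and $D(\Delta)$ the dissipation. The following estimate is in the spirit of Korn's inequality: the rotation of a monotone field cannot vary without dissipation.

\begin{lemma}
\label{lem:recip}
For any two triangles,
\[
|\Gamma(\Delta,\Delta')-\Gamma(\Delta',\Delta)|\le D(\Delta)+D(\Delta')+6\max_i|w_i-w_i'|\,\max_i|Gw_i-Gw_i'|.
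\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:recip}]
Expanding the inner products gives
\begin{align*}
\Gamma(\Delta',\Delta)-\Gamma(\Delta,\Delta')&=\sum_i\big[D(w_i,w'_{i+1})-D(w_i,w'_{i-1})\big],\\
\sum_{i\ne j}D(w_i,w_j')&=D(\Delta)+D(\Delta')+\sum_{i\ne j}\langle Gw_i-Gw_i',w_j-w_j'\rangle .
\end{align*}
Since $D\ge0$, the absolute value of the first expression is at most the second.
\end{proof}

\begin{defn}
Let $r,\varepsilon>0$ and $1\le m\le N$ be real numbers. A triangle is \textit{admissible} for $(r,\varepsilon,m,N)$ if $|w_i|\le r$, $|Gw_i|\le\varepsilon$ and $|w_i-w_j|\le2m\varepsilon$ for all $i,j$. Its \textit{shape} is the list of the six vectors
\[
\gamma_i=\frac{Gw_i}{\varepsilon},\qquad \omega_i=\frac{w_{i+1}-w_{i-1}}{m\varepsilon},
\]
which satisfy $|\gamma_i|\le1$ and $|\omega_i|\le2$. For $0<\eta\le1$, an admissible triangle is an \textit{$\eta$-vortex} if
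\[
|\Gamma(\Delta)|\ge\eta m\varepsilon^2,\qquad D(\Delta)\le\frac{m^2\varepsilon^2}{\eta N}.
\]
For fixed $(r,\varepsilon,N)$, let $H(m)$ be the supremum of the $\eta$ for which an $\eta$-vortex exists, with $H(m)=0$ if there is none.
\end{defn}

A vortex models a rotation of speed $\varepsilon$ and period about $m$ that survives for about $N$ steps. For an admissible triangle, put $X=|\Gamma(\Delta)|/(m\varepsilon^2)\le6$ and $Y=ND(\Delta)/(m^2\varepsilon^2)$. Then $H(m)\ge\min\{1,X,1/Y\}\ge X/(6+6Y)$, that is,
\begin{equation}
\label{eqn:H}
|\Gamma(\Delta)|\le6H(m)\Big(m\varepsilon^2+\frac NmD(\Delta)\Big).
\end{equation}
We first show that the period of a long-lived vortex cannot double along a short path.

\begin{lemma}
\label{lem:path}
Given $\eta\in(0,1]$ and $B\ge1$, there is $\delta>0$ for which no path of $\eta$-vortices, with $\Delta$, $\varepsilon$ and $m$ continuous, has both of the following properties for some $m_0,\varepsilon_0,N_0>0$.
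\begin{itemize}
\item[(i)] The parameter $m$ increases from $m_0$ to $2m_0$, the parameter $\varepsilon$ is monotone with values in $[\varepsilon_0/B,B\varepsilon_0]$, and $N\ge N_0\ge m_0/\delta$.
\item[(ii)] The shape has total variation at most $\delta$, and $(w_1,w_2,w_3)$ has total variation at most $\delta N_0\varepsilon_0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Suppose that such a path exists with $\delta\le1$. In this proof $C$ depends only on $B$. The circulation has constant sign, and after relabeling the vertices it is positive. Divide the path into $n$ pieces, on each of which the vertices move by at most $\delta N_0\varepsilon_0/n$. For the endpoints $\Delta,\Delta'$ of one piece,
\begin{align*}
\frac{\Gamma(\Delta,\Delta')-\Gamma(\Delta',\Delta)}{\varepsilon\varepsilon'}
&=m'\sum_i\langle\gamma_i,\omega_i'\rangle-m\sum_i\langle\gamma_i',\omega_i\rangle\\
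&\ge(m'-m)\eta-Cm_0\sum_i\big(|\gamma_i'-\gamma_i|+|\omega_i'-\omega_i|\big).
\end{align*}
Apply Lemma~\ref{lem:recip} and sum over the pieces. Since $Gw_i=\varepsilon\gamma_i$ has total variation at most $C\varepsilon_0$, we get
\[
\eta m_0\le C\delta m_0+\frac{Cnm_0^2}{\eta N_0}+\frac{C\delta N_0}{n}.
\]
The number $\sqrt\delta N_0/m_0$ is at least $1$. Taking $n$ to be its ceiling gives $\eta^2\le C\sqrt\delta$, which is false for small $\delta$.
\end{proof}

\begin{lemma}
\label{lem:sum}
As $\delta\downarrow0$, the sum of $H(m)$ over $m\in\{1,2,4,\dots\}$ with $m\le\delta N$ tends to zero, uniformly over all $(r,\varepsilon,N)$ with $r\le\delta N\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
\textit{Step 1: the terms tend to zero uniformly.} Otherwise there is $\eta>0$ such that, for every $\delta\in(0,1)$, some $\eta$-vortex has $m\le\delta N$ and $r\le\delta N\varepsilon$. Choose it and its parameters semialgebraically in $\delta$. By (S2) and (S3), the functions $r,\varepsilon,m,N$ are continuous and monotone for small $\delta$, and asymptotic to multiples of powers of $\delta$. The coordinates of the vertices and of the shape are also continuous and monotone for small $\delta$.

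Since $\Gamma(\Delta)=\sum_i\langle Gw_i-Gw_1,w_{i+1}-w_{i-1}\rangle$, some $|Gw_i-Gw_1|$ is at least $\eta\varepsilon/4$. By~\eqref{eqn:D}, $D(\Delta)\ge\eta^2\varepsilon^2/32$. Hence $m^2\ge\eta^3N/32\ge\eta^3/(32\delta)$, and so $m\sim c\delta^{-\nu}$ with $\nu>0$.

For small $\delta_0$, choose $\delta_1<\delta_0$ with $m(\delta_1)=2m(\delta_0)$. Then $\delta_1/\delta_0\to2^{-1/\nu}$. On $[\delta_1,\delta_0]$, each of $r,\varepsilon,N$ therefore varies by at most a fixed factor $B$. The variation of the shape on this interval tends to zero, because its coordinates are bounded and monotone. The variation of the vertices is at most $Cr(\delta_0)\le C\delta_0N(\delta_0)\varepsilon(\delta_0)$. This contradicts Lemma~\ref{lem:path} with $N_0=N(\delta_0)/B$.

\textit{Step 2: few terms are large.} For $r\le N\varepsilon$, let $V$ be the set of $m\in[1,N]$ for which an $\eta$-vortex exists. By (S2), it has at most $K$ components, where $K$ is independent of $(\eta,r,\varepsilon,N)$. Let $\rho(\eta)\ge1$ be the supremum of $m_2/m_1$ over all intervals $[m_1,m_2]\subset V$ and all such $(r,\varepsilon,N)$, with $\rho(\eta)=1$ if there are none. We claim that $\rho(\eta)<\infty$.

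Choose the vortices semialgebraically in all the parameters. The coordinates of the shape and of $w_i/r$ are bounded. By (S2), as functions of $m$ they are continuous and monotone between a bounded number of break points. The sum of their variations over these intervals is thus bounded by a constant. Suppose that $[m_1,4^nm_1]\subset V$ with $n$ large. Among the $n$ blocks $[2^jm_1,2^{j+1}m_1]$, $0\le j<n$, one has no break point and carries variation at most $C/n$. On this block $m\le2^{-n}N$, and the vertices have variation at most $Cr/n\le CN\varepsilon/n$. Lemma~\ref{lem:path} with $B=1$ bounds $n$ in terms of $\eta$, which proves the claim.

The function $\rho$ is semialgebraic, so $\log\rho(\eta)\le C\log(1/\eta)$ for small $\eta$. Hence at most $C\log(1/\eta)$ powers of two have $H(m)>\eta$. If all terms of the sum are at most a small $\eta_0$, the sum is at most $C\int_0^{\eta_0}\log(1/\eta)\,d\eta$. By Step~1, we can let $\eta_0\to0$ as $\delta\to0$.
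\end{proof}

\begin{lemma}
\label{lem:step}
There is $C$, depending only on $T$ and the fixed point $0$, such that every orbit satisfies $|Gz_k|\le C|z_0|/(k+1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Suppose that $|z_0|\le r$ and $|Gz_0|\le\varepsilon$. We show that, for a fixed small $\delta$,
\begin{equation}
\label{eqn:halve}
|Gz_N|\le\varepsilon/2\qquad\text{for every integer }N\ge\delta^{-2}(1+r/\varepsilon).
\end{equation}
For integers $1\le m\le N$, put
\[
\psi(m)=\frac1{Nm}\sum_{k=0}^{N-1}\langle Gz_k,z_k-z_{k+m}\rangle .
\]
Let $\bar m$ be the largest power of two not exceeding $\delta N$. Then $\psi(1)\ge|Gz_N|^2$ and $\psi(\bar m)\le2r\varepsilon/\bar m\le4\delta\varepsilon^2$.

The triangles $\Delta_k=(w_1,w_2,w_3)=(z_{k+m},z_k,z_{k+2m})$ are admissible. Telescoping~\eqref{eqn:D} gives $\sum_kD(z_k,z_{k+j})\le C|z_0-z_j|^2\le Cj^2\varepsilon^2$, and therefore
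\begin{equation}
\label{eqn:budget}
\sum_{k\ge0}D(\Delta_k)\le Cm^2\varepsilon^2 .
\end{equation}
We also have the identities
\begin{align*}
\langle Gz_k,z_k-z_{k+2m}\rangle&=\langle Gz_k,z_k-z_{k+m}\rangle+\langle Gz_{k+m},z_{k+m}-z_{k+2m}\rangle-\langle Gw_2-Gw_1,w_3-w_1\rangle,\\
2\langle Gw_2-Gw_1,w_3-w_1\rangle&=\Gamma(\Delta_k)+D(w_1,w_2)+D(w_1,w_3)-D(w_2,w_3).
\end{align*}
Sum over $k<N$. Shifting the index by $m$ changes the sum defining $\psi(m)$ by at most $2m^2\varepsilon^2$. With~\eqref{eqn:H} and~\eqref{eqn:budget}, this gives
\[
|\psi(2m)-\psi(m)|\le\frac{m\varepsilon^2}{N}+\frac1{4Nm}\sum_{k<N}\big(|\Gamma(\Delta_k)|+D(\Delta_k)\big)\le C\varepsilon^2\Big(\frac mN+H(m)\Big).
\]
Summing over the powers of two below $\bar m$ yields $|Gz_N|^2\le C\varepsilon^2\big(\delta+\sum_mH(m)\big)$. Now~\eqref{eqn:halve} follows from Lemma~\ref{lem:sum}.

Finally, take $r=|z_0|>0$, so that $|Gz_0|\le2r$. Repeated use of~\eqref{eqn:halve} brings the step length down to $2^{1-j}r$ within $C2^j$ steps. Since the step length is nonincreasing, the lemma follows.
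\end{proof}

\begin{theorem}
\label{thm:step}
If an orbit of $T$ satisfies $|z_k|\asymp k^{-p}$ with $p>0$, then $|z_{k+1}-z_k|\asymp k^{-p-1}$. In particular, under Assumption~\ref{ass}, every sublinear run of \PDHG{} has $\mathbf{NE}_k\asymp k^{-2p-2}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
For the upper bound, apply Lemma~\ref{lem:step} starting from $z_{\lfloor k/2\rfloor}$. For the lower bound, choose an integer $n$ with $|z_{nk}|\le|z_k|/2$ for all large $k$. Then $|z_k|/2\le|z_k-z_{nk}|\le nk|Gz_k|$.
\end{proof}

On a sublinear run we thus have $\sum_{j\ge k}\mathbf{NE}_j\asymp\mathcal E(k)/k$. On a linearly convergent run, $|Gz_k|\ge(1-q)|z_k-z^\star|$, so $\mathbf{NE}_k\ge c\,\mathcal E(k)$. The numerical error accounts for a fixed fraction of the remaining decrease of $\mathcal E$ exactly in the linear case. In the other case the decrease comes from the limit system.

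\begin{theorem}
\label{thm:scaling}
Under Assumption~\ref{ass}, consider a sublinear run with exponent $p$, and put $a=1+1/p$. Every sequence of integers $n\to\infty$ has a subsequence along which $n^p(z_{\lfloor nt\rfloor}-z^\star)$ converges locally uniformly for $t>0$. Each limit $U$ is nowhere zero and solves $P_0\dot U\in-M_aU$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
Take $r=n^{-p}$, so that $h=1/n$. On compact subintervals of $(0,\infty)$, the rescaled iterates are bounded and bounded away from zero. Their images under $G_r$ are bounded by Theorem~\ref{thm:step}. The Arzel\`a--Ascoli theorem, applied to the linear interpolants, gives the subsequence. Lemma~\ref{lem:limit}(ii) gives $U(t)\in\dom A_a$, and Lemma~\ref{lem:track} gives $U(t+t')=S(t')U(t)$. Lemma~\ref{lem:low} completes the proof.
\end{proof}

\section{Extension: The direction of convergence}
\label{sec:direction}

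We now ask whether $k^p(z_k-z^\star)$ has a limit. Although $G$ has no potential in general, its limit $A_a$ may have one. For homogeneous gradient flows, asymptotic profiles are known to be nonlinear eigenvectors~\citep{bungert}. Our iterates follow such a flow only approximately, but the errors decay exponentially in the time $\log k$. We can therefore use a \L ojasiewicz argument for asymptotically autonomous systems, in the manner of~\citet{huang}.

\begin{theorem}
\label{thm:thom}
Let an orbit of $T$ converge to $0$ at level $i\ge1$. Put $a=a_i$ and $p=1/(a-1)$, and suppose that $A_a$ is cyclically monotone. Then $k^pz_k$ converges to a vector $v\ne0$ with $pv\in A_av$. Moreover, $\langle b,v\rangle=p|v|^2$ for every $b\in A_av$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:thom}]
Write $A_a=\partial\varphi$ with $\varphi(0)=0$. The functions $\varphi(\lambda\,\cdot)$ and $\lambda^{a+1}\varphi$ have the same subdifferential and agree at $0$, so they are equal. The subgradient inequality along a ray then gives
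\begin{equation}
\label{eqn:euler}
\langle b,w\rangle=(a+1)\varphi(w)\qquad\text{for }b\in A_aw .
\end{equation}
Thus $\varphi$ is semialgebraic on $\dom A_a$. It is the closure of this restriction, so it is semialgebraic. Put $W=\varphi-\frac p2|\cdot|^2$.

Let $r=2^{-np}$, so that $h=2^{-n}$, and let $u_n=z_{2^n}/r$. By Theorems~\ref{thm:rate} and~\ref{thm:step}, both $u_n$ and $G_ru_n$ are bounded. Lemma~\ref{lem:limit}(ii) gives points $w_n=u_n+O(q^n)$, for some $q\in(0,1)$, with $\dist(0,A_aw_n)$ bounded. Define
\[
V_n(s)=e^{ps}S(e^s-1)w_n,\qquad0\le s\le\log2 .
\]
Since $ap=p+1$, homogeneity gives $-\dot V_n\in\partial\varphi(V_n)-pV_n$ almost everywhere. The curves $V_n$ are uniformly bounded, and $\varphi$ has a uniformly bounded subgradient at each of their points. Hence $W$ is bounded and Lipschitz on the union of these curves, and $\frac d{ds}W(V_n)=-|\dot V_n|^2$ almost everywhere. After increasing $q<1$, the power bound in Lemma~\ref{lem:track} gives
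\begin{equation}
\label{eqn:pseudo}
k^pz_k=V_n\big(\log(k/2^n)\big)+O(q^n)\qquad(2^n\le k\le2^{n+1}).
\end{equation}
In particular, $w_{n+1}=V_n(\log2)+O(q^n)$. With $\beta_n=\big(\int_0^{\log2}|\dot V_n|^2ds\big)^{1/2}$, we obtain
\[
\beta_n^2=W(w_n)-W(w_{n+1})+O(q^n).
\]
Therefore $\sum_n\beta_n^2<\infty$, the values $W(w_n)$ have a limit $W_\infty$, and
\[
B_n:=\sum_{j\ge n}\beta_j^2=W(w_n)-W_\infty+O(q^n).
\]
Choose a time $s_n$ at which the differential inclusion holds and $|\dot V_n(s_n)|\le2\beta_n$. We have $|W(V_n(s_n))-W(w_n)|\le\beta_n^2$. For large $n$, Theorem~\ref{thm:loj} at $V_n(s_n)$ gives $B_n\le C(\beta_n^{1/\theta}+\beta_n^2+q^n)$. Since $\theta\ge\frac12$,
\[
B_n^\theta\le C(\beta_n+q^{\theta n}).
\]
So either $\beta_n\le q^{\theta n}$, or $B_n^\theta\le2C\beta_n$. In the second case, concavity gives
\[
\beta_n\le2C\,\frac{B_n-B_{n+1}}{B_n^\theta}\le\frac{2C}{1-\theta}\big(B_n^{1-\theta}-B_{n+1}^{1-\theta}\big).
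\]
It follows that $\sum_n\beta_n<\infty$. As $|V_n(s)-w_n|\le\beta_n$, the sequence $w_n$ converges to some $v$, and~\eqref{eqn:pseudo} gives $k^pz_k\to v$. Theorem~\ref{thm:rate} shows that $v\ne0$. Passing to the limit in the inclusion at $s_n$ gives $pv\in A_av$. The last assertion follows from~\eqref{eqn:euler}.
\end{proof}

For \PDHG, one strongly convex component is enough to supply the potential. It also gives the limit of the rescaled steps.

\begin{theorem}
\label{thm:strong}
Under Assumption~\ref{ass}, suppose that $f$ or $g^\star$ is strongly convex. For every sublinear run, with exponent $p$, there is $v\ne0$ such that
\[
k^p(z_k-z^\star)\to v,\qquad k^{p+1}(z_k-z_{k+1})\to pv .
\]
The component of $v$ in the strongly convex block is zero.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Consider a finite cycle of points with $(\xi_j,\zeta_j)\in M(x_j,y_j)$. Apply the cyclic monotonicity of $\partial f$ in one direction around the cycle and that of $\partial g^\star$ in the other. When the two inequalities are added, the terms containing $F$ cancel, leaving
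\begin{equation}
\label{eqn:cycle}
\sum_j\xi_j\cdot(x_j-x_{j+1})+\sum_j\zeta_j\cdot(y_j-y_{j-1})\ge0 .
\end{equation}
We assume that $f$ is $\mu$-strongly convex. For $g^\star$, reverse the cycles and exchange the two blocks in what follows.

\textit{Step 1: the iterates.} Put $a=1+1/p$. If $(\xi,\zeta)\in Mz$, then $\mu\|x-x^\star\|^2\le(\xi,\zeta)\cdot(z-z^\star)$. Along approximations of a point in $\gra M_a$, the right side is $O(r^{a+1})=o(r^2)$. Hence $\dom M_a\subset\{0\}\times\R^{d_2}$. Divide~\eqref{eqn:cycle} by $r^{a+1}$ and pass to the limit. The first sum vanishes, so $M_a$ is cyclically monotone for the Euclidean product. Equivalently, $A_a$ is cyclically monotone for $\langle\cdot,\cdot\rangle$. Theorem~\ref{thm:thom} gives the first limit, with $v\in\dom M_a$.

\textit{Step 2: the steps.} The vectors $b_k=k^{p+1}(z_{k-1}-z_k)$ are bounded by Theorem~\ref{thm:step}. Their cluster points lie in $A_av$ by Lemma~\ref{lem:limit}(ii). Hence $\langle b_k,v\rangle\to p|v|^2$, and it suffices to prove $\limsup|b_k|\le p|v|$.

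Let $(\xi_j,\zeta_j)=P(z_{j-1}-z_j)\in Mz_j$. Fix $1\le k<n$ and put $\varepsilon=|z_{k-1}-z_k|$. Strong convexity gives
\[
\mu\|x_j-x_{j+1}\|^2\le\langle z_{j-1}-2z_j+z_{j+1},z_j-z_{j+1}\rangle\le\tfrac12|z_{j-1}-z_j|^2-\tfrac12|z_j-z_{j+1}|^2 .
\]
By summation and the Cauchy--Schwarz inequality, $\sum_{j=k}^{n-1}\|x_j-x_{j+1}\|\le C\varepsilon\sqrt n$. Apply~\eqref{eqn:cycle} to the cycle $z_k,\dots,z_n$. Since $\|\xi_j\|\le C\varepsilon$, its first sum is $O(\varepsilon^2\sqrt n)$. Replacing each $\zeta_j\cdot(y_j-y_{j-1})$ by $(\xi_j,\zeta_j)\cdot(z_j-z_{j-1})$, with cyclic indices, makes an error of the same order. We obtain
\[
(n-k)|z_{n-1}-z_n|^2\le\sum_{j=k+1}^n|z_{j-1}-z_j|^2\le\langle z_{k-1}-z_k,z_k-z_n\rangle+C\varepsilon^2\sqrt n .
\]
Take $k=\lfloor\lambda n\rfloor$ with $0<\lambda<1$, multiply by $n^{2p+1}$, and let $n\to\infty$. The result is
\[
(1-\lambda)\limsup_n|b_n|^2\le\lambda^{-p-1}(\lambda^{-p}-1)\,p|v|^2 .
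\]
Letting $\lambda\uparrow1$ gives $\limsup|b_n|^2\le p^2|v|^2$.
\end{proof}

Sublinear runs do occur in this setting, already for a \texttt{Lasso} with a Euclidean penalty. Take $f(x)=\frac12(x-1)^2$, $Fx=(x,0)$ and $g=\|\cdot\|$. The unique saddle point is $x^\star=0$, $y^\star=(1,0)$. At $y=(\cos t,\sin t)$ and $x=1-\cos t$, we have $\dist(0,Mz)=O(|t|^3)$ and $\|z-z^\star\|\sim|t|$. Thus $\alpha\ge3$ in~\eqref{eqn:eb}, and Theorem~\ref{thm:count}(b) gives an open set of sublinear runs. With $F=0$, Theorem~\ref{thm:strong} also covers the proximal point method for any proper closed convex semialgebraic function that has a minimizer.

Our last result shows that the strong convexity assumption cannot be dropped.

\begin{theorem}
\label{thm:spiral}
There is a convex semialgebraic function $f:\R^2\to\R$ with the following property. Let $Fx=x_2$, $g^\star=0$ and $\tau=\sigma\in(0,1)$. The origin is the unique saddle point. For a nonempty open set of initial points, $\|z_k\|\asymp1/k$ and the cluster set of $z_k/\|z_k\|$ is the whole unit circle of the plane $x_2=0$.
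\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:spiral}]
Let $L(u,y)=|u|^3-|y|^3+uy\varrho$, where $\varrho=\sqrt{u^2+y^2}$. Then
\[
L_{uu}=6|u|+\frac{uy}{\varrho}\Big(3-\frac{u^2}{\varrho^2}\Big)\ge3|u|,
\]
and likewise $L_{yy}\le-3|y|$. Away from the origin,
\begin{align}
uL_u-yL_y&=3|u|^3+3|y|^3+uy(u^2-y^2)/\varrho>0,\label{eqn:radial}\\
uL_y+yL_u&=\varrho^3+2u^2y^2/\varrho+3uy(|u|-|y|)\ge(1-3^{-1/2})\varrho^3 .\label{eqn:angular}
\end{align}
To check the last bound, take $\varrho=1$ and $s=2|uy|$. The third term then has absolute value $\frac32s\sqrt{1-s}\le3^{-1/2}$.

Define $f(x_1,x_2)=\max_t\{L(x_1,t)-x_2t\}$. This function is finite, convex and semialgebraic. The maximizer is the unique solution $t$ of $L_y(x_1,t)=x_2$, and $\nabla f=(L_u(x_1,t),-t)$. Hence
\[
M(x_1,x_2,y)=\big(L_u(x_1,t),\ y-t,\ -L_y(x_1,t)\big).
\]
By~\eqref{eqn:radial}, the origin is its only zero. Since $\nabla L$ is homogeneous of degree two, the limit $M_2$ has domain $\{x_2=0\}$, and
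\[
M_2(u,0,y)=\{L_u(u,y)\}\times\R\times\{-L_y(u,y)\}.
\]
Its only zero is the origin. By~\eqref{eqn:ord} and Theorem~\ref{thm:count}(b), $\alpha=2$. So an open set of initial points has $p=1$, and all cluster directions of these runs lie in the plane $x_2=0$.

On this plane the limit system is $\dot u=-\tau L_u$, $\dot y=\tau L_y$. By~\eqref{eqn:angular}, its polar angle increases at a rate of at least $(1-3^{-1/2})\tau\varrho$. Project the interpolated iterates onto the plane and follow their polar angle continuously. By Lemma~\ref{lem:track}, this angle gains at least a fixed positive amount over each late block~\eqref{eqn:blocks}. Its change in one step tends to zero by Theorem~\ref{thm:step}. Every direction in the plane is therefore a cluster direction.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclu}

Under Assumption~\ref{ass}, every run of \PDHG{} converges linearly or has an exact rational order, both in error and in step length. This clarifies the roles of the mechanisms studied by~\citet{lishi}. The numerical error removes the rotations of degree one and is of leading order when convergence is linear. Slow convergence is governed by a homogeneous low-resolution system, which dissipates energy by itself. With one strongly convex component this system is a gradient flow, and a slow run has a limiting direction.

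The results have limits. They are asymptotic statements about a fixed problem, with constants that are not explicit, so they do not improve worst-case bounds over classes of problems. The bound $2d$, as announced in the abstract and the introduction, counts only runs that do not reach their limit in finitely many steps; if terminating runs were counted as linear, the bound would be $2d+1$. We have not treated the boundary case $\tau\sigma\|F\|^2=1$. Some restriction on the data is necessary, since a convex function that is flat to infinite order at its unique minimizer gives convergence slower than every power.

Several questions remain. One is to bound $\mathcal P$ for semidefinite programs in terms of their facial structure. Another is to decide which critical exponents, other than the slowest one at a unique saddle point, are attained by actual runs. A third is to find the scale of rates for entropy and exponential cone problems, where (S3) fails.

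\end{document}
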